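# Random-Walk Perturbation in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forecaster of Devroye, Lugosi and Neu follows the leader after adding independent random walks to the cumulative losses. When the losses are fixed in advance, it has small regret and seldom switches. No forecaster can do both against an adversary that remembers its last action. We ask what happens when random-walk forecasters play one another. In every game with $k$ players and $N$ actions each, Gaussian walks with a suitable step size give every player expected regret $\widetilde O(k\sqrt{nN})$ and $\widetilde O(\sqrt{knN})$ expected switches in $n$ rounds. The result extends to games that change over time and to combinatorial action sets, with polynomial dependence on the dimension. In zero-sum games the original coin flips suffice, and both quantities are $O(\sqrt{nN\log n})$ with high probability. This is sharp up to a factor of $\log n$. Moreover, no pair of strategies can keep both quantities at the level $\sqrt{n\log N}$ of the oblivious model throughout the game.

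**Index Terms:** Online learning, Follow the Perturbed Leader, Random walk, Switching costs, Fictitious play

## I. Preliminaries

This paper is about online prediction when the losses of a forecaster are produced by other forecasters. There are $k\ge2$ players, each with $N\ge2$ actions, who move simultaneously in rounds $t=1,\dots,n$. For each player, the *game* assigns a loss to each of its actions as a function of the actions of the others. The players need not know the game, and they share no randomness. Figure 1 gives the protocol. We take the point of view of one player and add a player index only when it is needed.

> **For each $t=1,2,\dots,n$:**
> 1. The player chooses an action $I_t\in\{1,\dots,N\}$, possibly at random, while the other players choose theirs.
> 2. The choices of the others determine losses $\ell_{i,t}\in[0,1]$, $i=1,\dots,N$.
> 3. The player observes these losses and pays $\ell_{I_t,t}$.
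>
> *Fig. 1. Prediction in a repeated game.*

Write $L_{i,t}=\sum_{s\le t}\ell_{i,s}$ and $\widehat L_t=\sum_{s\le t}\ell_{I_s,s}$. The *regret* and the *number of switches* are
$$
R_n=\widehat L_n-\min_i L_{i,n},\qquad C_n=\left|\{1<t\le n: I_t\ne I_{t-1}\}\right|.
$$
If every player has regret at most $\varepsilon n$, the empirical distribution of play is an $\varepsilon$-approximate coarse correlated equilibrium. In a two-player zero-sum game, the sum of the regrets divided by $n$ is the duality gap of the empirical frequencies [1].

Against an *oblivious* adversary, which fixes the losses in advance, both $\mathbb ER_n$ and $\mathbb EC_n$ can be made $O(\sqrt{n\log N})$. This was shown by Kalai and Vempala [2] and by Geulen, Vöcking and Winkler [3]. Devroye, Lugosi and Neu [4] achieved it by perturbing the cumulative losses with random walks, and Altschuler and Talwar [5] obtained high-probability bounds by restarting.

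Obliviousness cannot simply be dropped [5]. If $N=2$ and the adversary puts unit loss on the action of the previous round, then $\widehat L_n=n-1-C_n$. Every forecaster therefore has $R_n+C_n\ge(n-1)/2$. Since the players of a game react to each other, the guarantees of [2]–[5] do not apply to games. One can make all players move only at the start of common blocks of length $b$. This gives regret $O(\sqrt{nb\log N})$ with $n/b$ switches, and so a common bound of order $n^{2/3}$.

We ask whether random-walk forecasters keep their square-root guarantees when they play against each other.

The question also concerns *fictitious play* [6], since a random-walk forecaster is a fictitious player who observes the losses with noise. Robinson [7] proved that noiseless fictitious play converges in zero-sum games, and Karlin [8] conjectured the rate $n^{-1/2}$. The conjecture was refuted by Daskalakis and Pan [9] for adversarial tie-breaking and by Wang [10] regardless of tie-breaking. Abernethy, Lazarsfeld and Wibisono [11] showed that arbitrarily slow polynomial rates occur. Outside the zero-sum case the regret can be linear, even in a $2\times2$ game [12].

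With random-walk noise, convergence in zero-sum games follows from the work of Leslie and Collins [13], without a rate. Bravo and Mertikopoulos [14] prove regret bounds under observation noise in continuous time, using a regularizer whose weight grows. We know of no earlier square-root bound on the regret or the switches of random-walk forecasters in games.

We show that the answer is positive in every game, provided the steps of the walks are moderately enlarged (Section IV). In zero-sum games no change is needed (Section III). The dependence on the number of actions, however, rises from $\sqrt{\log N}$ to $\sqrt N$, and we prove that this increase is real.

The proofs draw on two older ideas. The first is that continuous-time learning dynamics preserve volume in the space of cumulative losses [15], [16], while discrete steps may expand or contract it [17]. The second is that the entropy increments of a diffusion or random walk control the smoothness of its distribution [18], [19]. The main work in general games is to show that the noise creates more entropy than simultaneous discrete moves can destroy.

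## II. The algorithm

Every player runs the following algorithm of [4] with its own independent perturbations.

> **Algorithm 1** (random-walk forecaster). Start from $L_{i,0}=Z_{i,0}=0$. In round $t$:
> 1. Draw independent steps $X_{i,t}$ and put $Z_{i,t}=Z_{i,t-1}+X_{i,t}$.
> 2. Compute the *scores* $Y_{i,t}=L_{i,t-1}+Z_{i,t}$.
> 3. Play the action $I_t$ of smallest score, preferring the smallest index in a tie.
> 4. Observe the losses and put $L_{i,t}=L_{i,t-1}+\ell_{i,t}$.

In Section III the steps are $\pm1/2$ with equal probabilities. In Section IV they are Gaussian.

Collect the scores of all players in one vector $Y_t$ and their steps in $X_t$. A score vector $y$ determines all actions, and hence all losses. Let $T(y)$ be $y$ plus these losses. Then
$$
Y_1=X_1,\qquad Y_{t+1}=T(Y_t)+X_{t+1}.
$$

Matching pennies shows what to expect. Each player acts on the sign of a score difference. The losses drive the pair of differences around a square centred at the origin, while the noise changes the size of the square. At time $t$ this size is of order $\sqrt t$. A lap then takes about $\sqrt t$ rounds and causes only a few switches, which suggests $\sqrt n$ switches in all.

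In larger games we cannot follow the trajectories, and we follow the entropy of $Y_t$ instead. A player switches often only if its two best scores are often close, which requires the distribution of $Y_t$ to be rough. Adding independent noise to a rough distribution raises its entropy. But the entropy of $Y_n$ is only logarithmic in $n$. Thus frequent switching is possible only if $T$ keeps destroying entropy by sending different score vectors to the same point.

## III. Performance bounds

In this section there are two players and a matrix $M\in[0,1]^{N\times N}$. When they play $i$ and $j$, the row player loses $M(i,j)$ and the column player loses $1-M(i,j)$. Primes mark the regret and switches of the column player. All logarithms are natural.

**Theorem 1.** *Suppose both players use Algorithm 1 with steps $\pm1/2$. Let $\delta\in(0,1)$ and*
$$
B=\sqrt{n\bigl(2N\log(n+1)+\log(2/\delta)\bigr)}.
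$$
*In every zero-sum game, with probability at least $1-\delta$,*
$$
C_n\le16B\qquad\text{and}\qquad\max_{t\le n}R_t\le35B .
$$
*The same holds for the column player.*

By the Borel–Cantelli lemma, the duality gap is almost surely $O(\sqrt{N\log n/n})$. Thus one coin flip per action and round restores Karlin's rate, up to a logarithm, with a constant that does not depend on $M$. The next theorem shows that the factor $\sqrt N$ is correct.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $M$ is the identity matrix and $n\ge\max(n_0,N^5)$, then the players of Theorem 1 satisfy*
$$
\max_{t\le n}\max(R_t,R'_t)\ge c\sqrt{\frac{nN}{\log n}}
$$
*with probability at least $1-2/n$.*

A power of $N$ is in fact needed for any strategies, even if the players know the game and cooperate.

**Theorem 3.** *If $N$ is a power of two, there is a zero-sum game with $N$ rows and $2N-2$ columns in which every sequence of plays satisfies*
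$$
(C_n+N)\,\max_{t\le n}(R_t+R'_t)\ge\frac{n\sqrt N}{20}.
$$

**Remark.** By Theorem 3, any common bound on the switches and the running regrets is $\Omega(N^{1/4}\sqrt n)$ when $n\ge N^2$. In particular, the exponent of $n$ in Theorem 1 is optimal among all strategies. If $N\ge\log^3n$ in Theorem 2, Lemma 1 below shows that one of the players also makes $\Omega(\sqrt{nN/\log n})$ switches with high probability.

We first reduce regret to switches, and then bound the number of rounds in which the lead is small. The latter bound is also the key to Theorem 2.

### A. Regret and number of switches

The following is a version of Lemma 1 of [4]. It holds pathwise, so it does not require obliviousness.

**Lemma 1.** *For every action $i$ and every $t$,*
$$
\widehat L_t-L_{i,t}\le 2C_t+2+\sum_{s=2}^t\left(X_{i,s}-X_{I_{s-1},s}\right).
$$

*Proof.* Let $\phi_s=\min_jY_{j,s}$ be the player's smallest score. All score increments lie in $[-1/2,3/2]$, so
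$$
\phi_{s+1}\ge\phi_s+\ell_{I_{s+1},s}+X_{I_{s+1},s+1}\ge\phi_s+\ell_{I_s,s}+X_{I_s,s+1}-2\,\mathbb I\{I_{s+1}\ne I_s\}.
$$
Sum over $s<t$ and use $\phi_t\le L_{i,t-1}+Z_{i,t}$ and $\phi_1\ge X_{i,1}-1$. Round $t$ adds at most $1$ to $\widehat L-L_i$. ∎

### B. Bounding the number of switches

The zero-sum assumption enters through the following fact.

**Lemma 2.** *In a zero-sum game, $T$ is injective.*

*Proof.* Suppose the score vectors $(y,z)$ and $(\bar y,\bar z)$ have the same image, and let $(i,j)$ and $(\bar\imath,\bar\jmath)$ be the actions they determine. Then
$$
y-\bar y=M(\cdot,\bar\jmath)-M(\cdot,j),\qquad z-\bar z=M(i,\cdot)-M(\bar\imath,\cdot).
$$
With $\kappa=M(i,j)+M(\bar\imath,\bar\jmath)-M(i,\bar\jmath)-M(\bar\imath,j)$, this gives
$$
(y_{\bar\imath}-y_i)+(\bar y_i-\bar y_{\bar\imath})=\kappa,\qquad (z_{\bar\jmath}-z_j)+(\bar z_j-\bar z_{\bar\jmath})=-\kappa .
$$
All four differences are nonnegative, so all vanish. Hence $i$ and $\bar\imath$ both minimize $y$ and $\bar y$, and the tie-breaking rule forces $i=\bar\imath$. Likewise $j=\bar\jmath$, and so $(y,z)=(\bar y,\bar z)$. ∎

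For an integer $w\ge1$, call a round *$w$-close* for a player if adding $w$ to the score of its chosen action would change its choice. Let $K_n(w)$ be the number of such rounds up to time $n$. The next lemma takes the place of the lead-pack estimate of [4], which uses the explicit binomial distribution of the scores.

**Lemma 3.** *For either player, with probability at least $1-\delta$,*
$$
K_n(w)\le 8w\sqrt{n\bigl(2N\log(n+1)+\log(1/\delta)\bigr)}.
$$

*Proof.* Let $i(y)$ be the player's choice at $y\in\mathbb R^{2N}$, and let $e_i$ be the unit vector of its action $i$. Define $\sigma y=y-e_{i(y)}$. Lowering the leader's score keeps it in the lead, so $i(\sigma y)=i(y)$ and $\sigma$ is injective. Round $t$ fails to be $w$-close exactly when $Y_t$ is in the range of $\sigma^w$. Hence, if $Y_t$ has a finitely supported distribution $p$, the round is $w$-close with probability
$$
\sum_y\bigl(p(y)-p(\sigma^wy)\bigr)\le w\sum_y|p(y)-p(\sigma y)| .\tag{1}
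$$
The inequality follows by telescoping and the injectivity of the powers of $\sigma$.

Suppose that the bound of the lemma fails on an event of probability greater than $\delta$. As in Marton's method [20], let $\mathbb Q$ be the distribution of the coin flips conditioned on this event. In the rest of the proof, all distributions and Shannon entropies $H$ refer to $\mathbb Q$.

Put $U_t=Y_t-X_t$, so that $U_1=0$ and $U_t=T(Y_{t-1})$ for $t>1$. Define
$$
\alpha_t=2N\log2-H(X_t\mid U_t),\qquad \beta_t=2N\log2-H(X_t\mid Y_t).
$$
Since $U_t$ is a function of the earlier flips, the chain rule gives
$$
\sum_{t\le n}\alpha_t\le 2Nn\log2-H(X_1,\dots,X_n)\le\log(1/\delta).
$$
The pairs $(U_t,X_t)$ and $(Y_t,X_t)$ determine each other, so $\beta_t-\alpha_t=H(Y_t)-H(U_t)$. By Lemma 2, $H(U_t)=H(Y_{t-1})$ for $t>1$. These differences therefore sum to $H(Y_n)$.

The vector $Y_n$ is determined by $2N$ action counts and $2N$ walk positions, each taking at most $n+1$ values. Thus
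$$
\sum_{t\le n}(\alpha_t+\beta_t)\le4N\log(n+1)+2\log(1/\delta).\tag{2}
$$

Fix $t$, and let $p$ and $q$ be the distributions of $Y_t$ and $U_t$. Then $\alpha_t$ and $\beta_t$ are the Kullback–Leibler divergences of the distribution of $(Y_t,X_t)$ from $4^{-N}q(y-x)$ and $4^{-N}p(y)$, respectively, where $x\in\{\pm1/2\}^{2N}$. Set
$$
a(y,x)=\sqrt{p(y)}-\sqrt{q(y-x)}.
$$
The inequality $\|\sqrt P-\sqrt{P'}\|_2^2\le \mathrm{KL}(P\|P')$ and the triangle inequality give
$$
4^{-N}\sum_{y,x}a(y,x)^2\le2(\alpha_t+\beta_t).
$$

For each $y$, half of the vectors $x$ have $x_{i(y)}=1/2$. For these,
$$
\sqrt{p(y)}-\sqrt{p(\sigma y)}=a(y,x)-a(\sigma y,\,x-e_{i(y)}).
$$
As $(y,x)$ ranges over all such pairs, no argument of $a$ occurs twice on the right. Indeed, $\sigma$ is injective, and the leader's step is $+1/2$ in the first term and $-1/2$ in the second. Squaring and summing, we obtain
$$
\sum_y\left(\sqrt{p(y)}-\sqrt{p(\sigma y)}\right)^2\le8(\alpha_t+\beta_t).
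$$
Since $\sum_yp(\sigma y)\le1$, the Cauchy–Schwarz inequality bounds (1) by $w\sqrt{32(\alpha_t+\beta_t)}$. Summing over $t$ and using (2),
$$
\mathbb E_{\mathbb Q}K_n(w)\le8w\sqrt{n\bigl(2N\log(n+1)+\log(1/\delta)\bigr)}.
$$
This is impossible, because under $\mathbb Q$ the variable $K_n(w)$ always exceeds the right-hand side. ∎

*Proof of Theorem 1.* In one round, the increments of two scores differ by at most $2$. So $I_{t+1}=I_t$ unless round $t$ is $2$-close. By Lemma 3, $C_n\le K_n(2)\le16B$ with probability at least $1-\delta/2$.

For each $i$, the sum in Lemma 1 is a martingale with increments in $[-1,1]$. By the maximal Hoeffding–Azuma inequality, with probability at least $1-\delta/2$ all these martingales stay below $\sqrt{2n\log(2N/\delta)}\le\sqrt2B$ up to time $n$. Finally, $32B+2+\sqrt2B\le35B$. ∎

### C. Lower bounds

*Proof of Theorem 2.* We show that small regret forces more close rounds than Lemma 3 allows. Put
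$$
w=\left\lfloor\frac1{40}\sqrt{\frac n{N\log n}}\right\rfloor,\qquad G=\frac{Nw}{400}.
$$
As $N\le n^{1/5}$, we have $N^2G\le n$, and $w\ge128N\log n$ if $n_0$ is large enough. With probability at least $1-2/n$, both of the following hold for the column player:

(a) $K_n(w)\le16w\sqrt{nN\log n}\le2n/5$.

(b) None of its walks moves by more than $w/8$ over any interval of at most $Nw$ rounds.

Here (a) is Lemma 3 with $\delta=1/n$. For (b), Hoeffding's inequality bounds the failure probability for one walk and one interval by $2e^{-w/(32N)}\le2n^{-4}$, and there are at most $n^3/2$ choices.

Assume (a) and (b), and suppose that both regrets stay at most $G/2$ up to time $n$. Let $a_{j,t}$ and $c_{j,t}$ count the uses of action $j$ up to time $t$ by the row and column players. Then $R_t+R'_t=\max_ja_{j,t}-\min_jc_{j,t}$, and therefore
$$
c_{j,t}\ge t/N-G\qquad\text{for all $j$ and all }t\le n.\tag{3}
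$$

Divide time into maximal runs on which the column player's action is constant. Run $r$ starts after round $t_r$, has length $b_r$ and uses action $j_r$. We have
$$
\sum_jc_{j,n}^2=\sum_r\left(2c_{j_r,t_r}b_r+b_r^2\right),\qquad n^2=\sum_r\left(2t_rb_r+b_r^2\right).
$$
Subtracting $1/N$ times the second identity from the first and using (3),
$$
\sum_j(c_{j,n}-n/N)^2\ge\frac12\sum_rb_r^2-2nG.
$$
The left side is at most $(NG)^2$, since the numbers $c_{j,n}-n/N+G$ are nonnegative and sum to $NG$. Hence $\sum_rb_r^2\le6nG$. Runs longer than $24G$ thus cover at most $n/4$ rounds.

Call a round a *match* if both players choose the same action. The number of matches is $R_n+\min_jc_{j,n}\le2n/N$. At most $4n/(Nw)$ runs therefore contain $w/2$ or more matches. Those among them of length at most $24G$ cover at most $96Gn/(Nw)<n/4$ rounds.

So at least $n/2$ rounds lie in runs that have length at most $24G\le Nw$ and fewer than $w/2$ matches. Consider such a run, with action $j$. Let $j'$ be the action of the preceding run, or any other action if this is the first run. In the first round of the run, the score of $j'$ exceeds that of $j$ by at most $2$. During the run, the losses increase this difference only at matches, and by one each time. By (b), the difference stays below
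$$
2+w/2+w/4<w.
$$
Every round of the run is therefore $w$-close, which contradicts (a). Thus some regret exceeds $G/2$, and $G/2\ge c\sqrt{nN/\log n}$. ∎

*Proof of Theorem 3.* Let $u_1,\dots,u_N\in\{\pm1\}^N$ be orthogonal vectors with $u_1=\mathbf 1$. Take as the columns of $M$ the vectors $(\mathbf 1\pm u_j)/2$ for $j\ge2$. Let $x_t$ be the row player's vector of action counts minus $(t/N)\mathbf 1$. Every column has mean $1/2$, so the best row has cumulative loss at most $t/2$. Consequently,
$$
R_t+R'_t\ge\tfrac12\max_{j\ge2}|u_j^\top x_t|\ge\tfrac12\|x_t\|_2 .
$$

For each row, consider the maximal intervals during which it is not played. Over all rows there are $C_n+N-1$ such intervals, of total length $(N-1)n$. On an interval of length $g$, the corresponding coordinate of $x_t$ passes through $g+1$ terms of an arithmetic progression with difference $-1/N$. The squares of these terms sum to at least $g^3/(12N^2)$. By the convexity of $g^3$,
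$$
\sum_{t\le n}\|x_t\|_2^2\ge\frac{(N-1)^3n^3}{12N^2(C_n+N)^2}\ge\frac{Nn^3}{96(C_n+N)^2}.
$$
Hence $\|x_t\|_2\ge n\sqrt N/(10(C_n+N))$ for some $t\le n$. ∎

## IV. General and combinatorial games

We now drop the zero-sum assumption. At the same time we allow combinatorial action sets and games that change from round to round.

Player $j\in\{1,\dots,k\}$ has an action set $\mathcal S_j\subset\{0,1\}^d$ with $2\le|\mathcal S_j|\le N$. As in [4], every action has exactly $m$ ones. In round $t$, action $v$ costs $v^\top\ell^j_t$. The vector $\ell_t^j\in[0,1]^d$ is an arbitrary function, fixed in advance, of $t$ and of the current actions of the *other* players. Routing games are an example: the actions are paths, and the cost of an edge depends on who else uses it. Ordinary finite games are the case $m=1$, $d=N$.

Each player uses the Gaussian forecaster of [4]. It plays
$$
V^j_t=\arg\min_{v\in\mathcal S_j}v^\top Y_t^j,\qquad Y_t^j=\sum_{s<t}\ell_s^j+\sum_{s\le t}X_s^j,
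$$
where all coordinates of all steps are independent $\mathcal N(0,\eta^2)$ variables. Ties are broken by a fixed order. One linear optimization per round suffices to run it. Regret is measured against the best fixed element of $\mathcal S_j$.

**Theorem 4.** *Suppose that*
$$
\eta^2\ge8km^3\log N\,\log(9nkm\log N).
$$
*Then, for every sequence of games, every player satisfies*
$$
\mathbb ER_n\le3\eta\sqrt{kmdn\log(9n)}\qquad\text{and}\qquad \mathbb EC_n\le8\sqrt{kmdn\,\log d\,\log(9n)} .
$$
*In particular, in any $k$-player game with $N$ actions per player, the smallest admissible $\eta$ gives $\mathbb ER_n=\widetilde O(k\sqrt{nN})$ and $\mathbb EC_n=\widetilde O(\sqrt{knN})$.*

Here $\widetilde O$ hides logarithmic factors. Since one may take $\log N\le m\log d$, the general bounds are polynomial in $k$ and $d$ even when the action sets are exponentially large.

**Remark.** Unlike Theorem 1, this result is stated in expectation, and its step size depends on the number of players and, logarithmically, on the horizon. We do not know whether steps $\pm1/2$ give square-root regret in every game.

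Put $D=kd$. The joint score vector satisfies $Y_{t+1}=T_t(Y_t)+X_{t+1}$ in $\mathbb R^D$. Its distribution is a mixture of Gaussians, so it has a smooth positive density $f_t$. Define
$$
s_t=\nabla\log f_t(Y_t),\qquad J_t=\mathbb E\|s_t\|_2^2,
$$
so that $J_t$ is the Fisher information. Differentiating the mixture gives the standard identity
$$
\mathbb E[X_t\mid Y_t]=-\eta^2s_t .\tag{4}
$$
In particular, $J_t\le D/\eta^2$.

We write $v^j(y)$ for the action of player $j$ at score vector $y$. We identify each action with the vector of $\mathbb R^D$ that vanishes outside its owner's coordinates. The first lemma adapts the shift argument of [4] to an unknown density.

**Lemma 4.** *Fix a player $j$ and a number $c\ge0$. Outside an event determined by $Y_t$ and of probability at most $c\sqrt{mJ_t}$, we have $v^j(Y_t+x)=V_t^j$ for every $x$ whose coordinates belonging to player $j$ lie in an interval of length $c$.*

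*Proof.* Let $A_v=\{y:v^j(y)=v\}$. For $r\ge0$ we have $A_v-rv\subset A_v$. Therefore
$$
\mathbb P[Y_t\in A_v]-\mathbb P[Y_t\in A_v-cv]=\int_0^c\!\!\int_{A_v-rv}v^\top\nabla f_t\,dy\,dr\le c\int_{A_v}|v^\top\nabla f_t|\,dy.
$$
Summing over $v$, the probability that $v^j(Y_t+cV_t^j)\ne V_t^j$ is at most $c\,\mathbb E|s_t^\top V_t^j|\le c\sqrt{mJ_t}$.

Any two actions $u,v$ have the same number of ones, so $(u-v)^\top x\ge(u-v)^\top(cv)$ for every $x$ as in the statement. Thus, if $v$ is still chosen after the shift $cv$, it is also chosen after the shift $x$. ∎

It remains to bound $\sum_tJ_t$. The map $T_t$ need not be injective, and it can lower the differential entropy $h$. However, two score vectors can merge only when two *different* players are close to a tie. The probability of one near-tie is of order $\sqrt{J_t}$, but that of two is, up to a logarithm, of order $J_t$. This is what lets the noise absorb the loss.

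**Lemma 5.** *For every $\varepsilon\in(0,1]$,*
$$
h(Y_t)-h(T_t(Y_t))\le\log N\left(k^2m^2\varepsilon+2km^3\log(9/\varepsilon)\,J_t\right).
$$

*Proof.* We omit the index $t$. Let $V$ be the profile of actions at $Y$. It is a function of $Y$, and $T$ is a translation once $V$ is given. Both $Y$ and $T(Y)$ have bounded densities and finite variances, so their entropies are finite. We have
$$
h(Y)=H(V)+h(Y\mid V),\qquad h(T(Y))=H(V)-H(V\mid T(Y))+h(Y\mid V).
$$
Hence
$$
h(Y)-h(T(Y))=H(V\mid T(Y))\le\mathbb E\log\left|T^{-1}(T(Y))\right|.\tag{5}
$$

*Counting preimages.* Let $e$ be a coordinate of player $j$ that is used by some but not all of its actions. Define
$$
g_e(y)=\min_{v\in\mathcal S_j:\,v_e=0}v^\top y-\min_{v\in\mathcal S_j:\,v_e=1}v^\top y .
$$
Then $g_e(y)=\theta_e-y_e$, where $\theta_e$ depends only on the other coordinates of player $j$. In particular, $g_e(Y)\ne0$ almost surely. If $g_e>0$, the chosen action uses $e$, so each player has at most $m$ such coordinates. Call a player *undecided* at $y$ if one of its coordinates has $0\le g_e(y)\le2m$. Let $\nu$ be the number of undecided players.

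Suppose $T(y')=T(y)$, which implies $\|y-y'\|_\infty\le1$. If player $j$ chooses $v$ at $y$ and $v'\ne v$ at $y'$, then
$$
(v'-v)^\top y\le(v'-v)^\top(y-y')\le2m.
$$
Any coordinate used by $v$ but not by $v'$ then shows that $j$ is undecided at $y$. A preimage is determined by its profile, so $T(y)$ has at most $N^\nu$ preimages.

If the profiles at $y$ and $y'$ agree except possibly for player $j$, then $j$ receives the same loss vector at both. Its scores at $y$ and $y'$ are then equal, so its actions agree too, and $y=y'$. Thus the preimage is unique when $\nu\le1$. It follows that (5) is at most
$$
\log N\cdot\mathbb E[\nu(\nu-1)]\le\log N\sum_{(e,e')}\mathbb P\left[g_e(Y),g_{e'}(Y)\in(0,2m]\right],\tag{6}
$$
where the sum is over ordered pairs of coordinates belonging to different players.

*A planar inequality.* We use a form of the classical logarithmic capacity estimate. For every smooth function $\psi$ on the quadrant $\mathbb R_+^2$,
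$$
\int_{[0,2m]^2}\psi^2\le\varepsilon\int_{\mathbb R_+^2}\psi^2+4m^2\log(9/\varepsilon)\int_{\mathbb R_+^2}\|\nabla\psi\|_2^2 .\tag{7}
$$
To prove it, put $a^2=8m^2$ and $\lambda^2=1+2/\varepsilon$. Restrict $\psi$ to a ray from the origin and let $\mathcal E=\int_0^\infty\psi'(r)^2r\,dr$. For $0<r\le a\le\bar r\le\lambda a$, the Cauchy–Schwarz inequality gives
$$
\psi(r)^2\le2\psi(\bar r)^2+2\mathcal E\log(\lambda a/r).
$$
Integrate against $r\,dr$ on $[0,a]$, and average over $\bar r\in[a,\lambda a]$ with weight proportional to $\bar r$. The result is
$$
\int_0^a\psi^2\,r\,dr\le\frac2{\lambda^2-1}\int_0^\infty\psi^2\,r\,dr+a^2\left(\log\lambda+\tfrac12\right)\mathcal E.
$$
We have $\log\lambda+\frac12\le\frac12\log(9/\varepsilon)$, and the square $[0,2m]^2$ lies within distance $a$ of the origin. Integrating over the rays proves (7).

*Conclusion.* Fix a pair $(e,e')$ in (6), and fix all coordinates other than $y_e$ and $y_{e'}$. Since $e$ and $e'$ belong to different players, both $\theta_e$ and $\theta_{e'}$ are now constants. Apply (7) to $\sqrt f$ as a function of $(g_e,g_{e'})$, and then integrate over the remaining coordinates. This gives
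$$
\mathbb P\left[g_e,g_{e'}\in(0,2m]\right]\le\mathbb E\left[\mathbb I\{g_e>0,\,g_{e'}>0\}\left(\varepsilon+m^2\log(9/\varepsilon)\,(s_e^2+s_{e'}^2)\right)\right].
$$
At any point, at most $k^2m^2$ ordered pairs have a nonzero indicator, and each coordinate belongs to at most $2km$ of them. Substituting in (6) proves the lemma. ∎

**Lemma 6.** *Under the assumption of Theorem 4,*
$$
\sum_{t=1}^n\sqrt{J_t}\le\frac2\eta\sqrt{nD\log(9n)}.
$$

*Proof.* A distribution with mean $b$ has divergence at least $\|b\|_2^2/(2\eta^2)$ from $\mathcal N(0,\eta^2I)$. Apply this to the conditional distribution of $X_t$ given $Y_t$, and use (4). For $t\ge2$, we find that the mutual information of $X_t$ and $Y_t$ satisfies
$$
h(Y_t)-h(T_{t-1}(Y_{t-1}))=I(X_t;Y_t)\ge\frac{\eta^2}2J_t .
$$
Lemma 5 with $\varepsilon=1/(nkm\log N)$ gives
$$
h(Y_t)-h(T_t(Y_t))\le\frac{km}n+\frac{\eta^2}4J_t .
$$
Combining these inequalities, and using $\eta^2J_1=D$ and $km\le D$,
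$$
\frac{\eta^2}4\sum_{t=1}^nJ_t\le h(Y_n)-h(Y_1)+\frac32D.
$$

Each coordinate of $Y_n$ has standard deviation at most $n+\eta\sqrt n\le2\eta n$. Since Gaussians maximize entropy for a given variance, $h(Y_n)-h(Y_1)\le D\log(2n)$. As $2e^{3/2}<9$, we obtain $\sum_tJ_t\le4D\log(9n)/\eta^2$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of the switching bound of Theorem 4.* The coordinates of $Y_{t+1}^j-Y_t^j$ lie in an interval of length
$$
c=1+\max_eX^j_{e,t+1}-\min_eX^j_{e,t+1}.
$$
This length is independent of $Y_t$. The assumption on $\eta$ implies $\eta\ge5$, so $\mathbb Ec\le1+2\eta\sqrt{2\log d}\le4\eta\sqrt{\log d}$. Applying Lemma 4 conditionally on $c$, we get
$$
\mathbb P[V^j_{t+1}\ne V_t^j]\le4\eta\sqrt{mJ_t\log d}.
$$
Now sum over $t$ and use Lemma 6. ∎

The regret bound follows from the same lemmas and a be-the-leader argument, which is given in the appendix.

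## Appendix

*Proof of the regret bound of Theorem 4.* Fix a player, drop its index, and restrict all vectors to its coordinates. Let $\phi(y)=\min_{v\in\mathcal S}v^\top y$, and let $\widehat V_t$ be the action chosen at $Y_t+\ell_t$. Then
$$
\phi(Y_t)\ge\phi(Y_t-X_t)+V_t^\top X_t
$$
and
$$
\phi(Y_t+\ell_t)\ge\phi(Y_t)+\widehat V_t^\top\ell_t\ge\phi(Y_t)+V_t^\top\ell_t-m\,\mathbb I\{\widehat V_t\ne V_t\}.
$$
These inequalities telescope, because $Y_1-X_1=0$ and $Y_{t+1}-X_{t+1}=Y_t+\ell_t$.

Write $L_n=\sum_t\ell_t$ and $Z_n=\sum_tX_t$. The final term satisfies $\phi(L_n+Z_n)\le\phi(L_n)+\sqrt m\,\|Z_n\|_2$. Hence
$$
R_n\le\sqrt m\,\|Z_n\|_2-\sum_{t=1}^nV_t^\top X_t+m\sum_{t=1}^n\mathbb I\{\widehat V_t\ne V_t\}.
$$

We bound the three terms in turn. First, $\mathbb E\|Z_n\|_2\le\eta\sqrt{nd}$. Second, $V_t$ is a function of the scores, so (4) gives $-\mathbb E V_t^\top X_t\le\eta^2\sqrt{mJ_t}$. Third, Lemma 4 with $c=1$ gives $\mathbb P[\widehat V_t\ne V_t]\le\sqrt{mJ_t}$. By Lemma 6,
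$$
\mathbb ER_n\le\eta\sqrt{mnd}+\frac{2(\eta^2+m)}\eta\sqrt{kmdn\log(9n)}.
$$
Since $m\le\eta^2/8$ and $k\log(9n)\ge4$, the right-hand side is at most $3\eta\sqrt{kmdn\log(9n)}$. ∎
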